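# Second-Order Multidimensional ICA: Worst-Case Performance Against Interference of Lower Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Second-order blind separation offers no guarantee to a one-dimensional source, since an interferer with the same variance profile makes it unidentifiable. This paper asks what can be guaranteed to a multidimensional component when only the dimension of the interference is known. We use the noise-free piecewise-stationary Gaussian model and measure errors after whitening each domain. For an irreducible component of dimension $d$ and interference of dimension $k<d$, we determine the exact worst-case value of the smallest normalized eigenvalue of the Fisher information matrix. The same constant is optimal in an inequality that holds for errors of any size. For every such interference, the Cramér–Rao bound for $T$ samples lies between $2dk/T$ and $2(1+2/\gamma)dk/T$, where $\gamma>0$ is a spectral gap of the component alone. At $k=d$, the worst case is infinite. In every dimension $d\ge2$, there are components with only three domains whose gap exceeds an absolute constant. For two-component mixtures, the global maximum likelihood estimate attains the bound asymptotically, uniformly over interference waveforms that are independent of the component and have full rank in each domain.

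**Index Terms**—Blind source separation, Cramér–Rao bound, joint block diagonalization, least favorable interference, multidimensional independent component analysis.

## I. INTRODUCTION

Multidimensional independent component analysis (ICA) [2] represents a vector observation as a sum of independent components, each confined to an unknown subspace. When one component is of particular interest, the model reads

$$x(t)=A_1s(t)+A_2v(t),\qquad 1\le t\le T, \tag{1}$$

where $s(t)\in\mathbb R^d$ is the *target*, $v(t)\in\mathbb R^k$ is the *interference*, and $A=[A_1,A_2]$ is an unknown invertible matrix. Second-order methods exploit changes of the covariance matrices between domains of the observation interval.

For this setting, Lahat, Cardoso and Messer [1] derived the Fisher information matrix (FIM), the Cramér–Rao lower bound (CRLB) and the mean square error (MSE) of component estimation. Their expressions depend on the covariances of both signals. In practice, one may know or even design the target, while knowing little about the interference. It is then natural to ask for the worst performance over all interferences. For $d=1$ the question is empty, because a proportional variance profile makes the FIM singular [3]. An irreducible multidimensional target, however, cannot be copied exactly by a signal of lower dimension. How well can it be imitated, and at what cost to separation?

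Identifiability has been characterized in [4], [5], [7], and related forms of Schur's lemma are given in [6]. These results imply that the FIM is invertible for each fixed pair of irreducible components of different dimensions. They do not bound its inverse over the noncompact set of interferences. Perturbation bounds for joint block diagonalization (JBD) are given in [8], and recovery guarantees in [9]. The bounds of [8] involve a modulus of uniqueness, which depends on pairs of blocks, as well as a modulus of non-divisibility of single blocks.

The closest idea comes from operator theory. A tuple of unitary matrices with a spectral gap, called a quantum expander, cannot be approximately intertwined with a unitary tuple of much smaller dimension; see Pisier [10] and the references there. We borrow the use of the polar decomposition from that work. That separation statement concerns one extreme singular value. The MSE involves the whole spectrum of the FIM, and covariance matrices may be arbitrarily ill conditioned.

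In this paper, we determine the worst-case smallest eigenvalue of the normalized FIM exactly (Theorem 1), and we show that it controls errors of any size (Theorem 2). This eigenvalue can be of order $1/d$ times the gap $\gamma$ of the target when $k=d-1$. Nevertheless, the interference can create only a few such small eigenvalues. As a result, the CRLB $\mathcal B/T$ of an irreducible target obeys

$$2dk<\mathcal B\le 2dk\,(1+2/\gamma)\qquad\text{for every interference with }k<d \tag{2}$$

(Theorem 3). Thus, one missing dimension already places the worst interference within a factor $1+2/\gamma$ of the most benign one. Theorem 4 carries the guarantee over to actual estimates and to arbitrary full-rank waveforms independent of the target.

The paper is organized as follows. Section II sets up the model. Section III identifies the least favorable interference. Section IV contains the error analysis. Section V shows by examples that the constants are tight and that three domains can give a dimension-free gap. Longer proofs are in the appendices.

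Transposition is denoted by $\dagger$. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. We write $[U,Y]=UY-YU$. All matrices are real, and projectors may be oblique.

## II. MODEL, ERROR MEASURE AND CONTRAST FUNCTION

### A. Piecewise Stationary Model

There are $Q$ known domains, with $n_q$ samples and weight $w_q=n_q/T>0$ in domain $q$. We write $\langle M\rangle=\sum_qw_qM_q$. The samples are independent, zero-mean and Gaussian, and $s$ is independent of $v$. In domain $q$, their covariances are positive-definite matrices $S_q$ and $N_q$. We call $S=(S_q)$ and $N=(N_q)$ *profiles*. The assumptions on $v$ are relaxed in Section IV-C.

A profile has a *block* of dimension $r$ if one congruence $S_q\mapsto ZS_qZ^\dagger$ makes all its matrices block diagonal with an $r\times r$ leading block. The whole profile counts as a block of dimension $d$. The profile is *irreducible* if it has no smaller block.

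Let $P_1$ be the projector that extracts $A_1s(t)$ from $x(t)$, and let $R_q$ be the covariance of $x(t)$ in domain $q$. For any matrix $P$, put $\widetilde P_q=R_q^{-1/2}PR_q^{1/2}$. The error of an estimate $\widehat P_1$ is

$$L=\big\langle\|R^{-1/2}(\widehat P_1-P_1)R^{1/2}\|^2\big\rangle. \tag{3}$$

This is the MSE of the extracted component after whitening each domain. The Euclidean MSE used in [1] is, before normalization, at most $L\max_q\|R_q\|_{\rm op}$. Since (3) and the contrasts below are invariant under invertible transformations of $x$, we take $A=I$. Then $R_q=\operatorname{bdiag}(S_q,N_q)$ and $P_2=I-P_1=\operatorname{bdiag}(0,I_k)$.

### B. Fisher Information

A first-order variation of $P_2$ has the form $\left[\begin{smallmatrix}0&E\\G^\dagger&0\end{smallmatrix}\right]$, with $d\times k$ matrices $E$ and $G$. Its error (3) is $a(E)+b(G)$, where

$$a(E)=\langle\|S^{-1/2}EN^{1/2}\|^2\rangle,\qquad b(G)=\langle\|S^{1/2}GN^{-1/2}\|^2\rangle. \tag{4}$$

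This variation changes the off-diagonal block of $R_q$ by $EN_q-S_qG$. The nuisance parameters $S_q$ and $N_q$ change only the diagonal blocks, so they decouple. The Fisher information per sample is therefore

$$J(E,G)=\langle\|S^{-1/2}EN^{1/2}-S^{1/2}GN^{-1/2}\|^2\rangle=a(E)+b(G)-2\operatorname{tr}(EG^\dagger). \tag{5}$$

Its matrix, which is that of [1, Appendix F] up to a sign convention, is

$$\mathcal H=\begin{bmatrix}H_+&-I\\-I&H_-\end{bmatrix},\qquad H_+=\langle N\otimes S^{-1}\rangle,\quad H_-=\langle N^{-1}\otimes S\rangle .$$

Let $\mu_1\le\dots\le\mu_{dk}$ be the square roots of the eigenvalues of $H_+H_-$. They are invariant under congruences of $S$ and of $N$. A singular value decomposition (SVD) of $H_+^{-1/2}H_-^{-1/2}$ shows that the eigenvalues of $J$ relative to $a+b$ are $1\pm1/\mu_l$. Hence $\mu_l\ge1$ and

$$\mu_1=\min\{\tfrac12(a(E)+b(G)):\operatorname{tr}(EG^\dagger)=1\}. \tag{6}$$

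The CRLB on $L$ is $\mathcal B/T$, where

$$\mathcal B(S,N)=\sum_{l=1}^{dk}\Big(\frac1{1-1/\mu_l}+\frac1{1+1/\mu_l}\Big)=2dk+\sum_{l=1}^{dk}\frac2{\mu_l^2-1}. \tag{7}$$

### C. Contrast Functions

Let $P$ be a projector of rank $k$. Choose $B$ with $BPB^{-1}=\operatorname{bdiag}(0,I_k)$, and put $M=BR_qB^\dagger$. The likelihood contrast of [1] is $C=\langle C_q\rangle$, with

$$C_q(P)=\tfrac12\log\frac{\det M_{11}\det M_{22}}{\det M}.$$

We also use its symmetrized Kullback–Leibler counterpart $\Phi=\langle\Phi_q\rangle$, defined for a projector of any rank by

$$\Phi_q(P)=\|\widetilde P_q\|^2-\operatorname{rank}P=\tfrac12\|\widetilde P_q-\widetilde P_q^\dagger\|^2. \tag{8}$$

The second equality uses $\operatorname{tr}\widetilde P_q^2=\operatorname{rank}P$, and shows that $\Phi(I-P)=\Phi(P)$. By Property A.2,

$$\Phi_q-\tfrac12\Phi_q^2\le 2C_q\le\Phi_q\le e^{2C_q}-1. \tag{9}$$

## III. THE LEAST FAVORABLE INTERFERENCE

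### A. Worst-Case Fisher Information

The matrices $N_q$ can be eliminated from (6) one domain at a time. What remains is a function of the target alone,

$$\nu_k=\min\big\{\langle\|S^{-1/2}XS^{1/2}\|_*\rangle:\ X\in\mathbb R^{d\times d},\ \operatorname{rank}X\le k,\ \operatorname{tr}X=1\big\}. \tag{10}$$

The minimum exists because a norm is minimized over a closed set.

**Theorem 1.** *For every profile $S$ and every $k\ge1$,*

$$\inf_N\mu_1(S,N)=\nu_k .$$

*Moreover, $\nu_k=1$ if and only if $S$ has a block of dimension at most $k$. Thus, for an irreducible target, the worst-case smallest normalized eigenvalue of the FIM, $\lambda_k=1-1/\nu_k$, is positive exactly when $k<d$.*

*Proof:* Put $U=S_q^{-1/2}EN_q^{1/2}$, $V=S_q^{1/2}GN_q^{-1/2}$ and $X=EG^\dagger$. Then $UV^\dagger=S_q^{-1/2}XS_q^{1/2}$. Property A.1(a) and (6) give $\mu_1\ge\nu_k$.

For the converse, suppose first that $k\le d$. Let $X=EG^\dagger$ have trace one and rank exactly $k$. Let $N_q$ be the positive-definite solution of

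$$N_q\,(E^\dagger S_q^{-1}E)\,N_q=G^\dagger S_qG. \tag{11}$$

Then $U^\dagger U=V^\dagger V$, so Property A.1(a) holds with equality in every domain. Such matrices $X$ are dense in the feasible set of (10), which proves the formula. If $k>d$, then $N_q=\operatorname{bdiag}(S_q,I)$ and $E=G=[I,0]$ give $J=0$. Hence $\mu_1=\nu_k=1$.

By Property A.1(b), $\nu_k=1$ exactly when some feasible $X$ makes every $S_q^{-1/2}XS_q^{1/2}$ symmetric positive semidefinite. The range and kernel of this $X$ are then orthogonal complements for all the inner products $S_q^{-1}$, which yields a block of dimension $\operatorname{rank}X$. Conversely, the projector onto a block of dimension $r\le k$, divided by $r$, is such an $X$. ∎

When (10) has a minimizer of rank $k$, equation (11) gives a least favorable profile in closed form.

### B. Beyond Small Errors

The FIM describes infinitesimal errors. We now show that its worst-case constant also describes large ones. The result allows any number $n$ of components.

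**Theorem 2.** *Let $S$ be irreducible and $k<d$. Let $R_q=\operatorname{bdiag}(S_q,N_q)$, where $N$ is a profile of any dimension. Let $\widehat P_1,\dots,\widehat P_n$ be projectors with sum $I$, where $\widehat P_1$ has rank $d$ and the others have rank at most $k$. Then*

$$L\le\Phi(\widehat P_1)+\frac1{\nu_k-1}\sum_{j=2}^n\Phi(\widehat P_j). \tag{12}$$

*In particular, for $n=2$ and interference of dimension $k$,*

$$\lambda_kL\le\Phi(\widehat P_2), \tag{13}$$

*and no larger constant is valid for all $N$.*

*Proof:* For $j\ge2$, let $X_j$ be the leading $d\times d$ block of $\widehat P_j$. It has rank at most $k$. The leading block of $\widehat P_1$ has trace $d-\sum_j\operatorname{tr}X_j$, and whitening preserves this trace. Expanding (3) gives

$$L=\Phi(\widehat P_1)+2\sum_{j\ge2}\operatorname{tr}X_j .$$

Fix $j\ge2$, and write $P=\widehat P_j$, $X=X_j$ and $r=\operatorname{rank}P$. Apply $\sigma\le(\sigma^2+1)/2$ to the $r$ nonzero singular values of $\widetilde P_q$. Together with Property A.1(b),(c), this gives

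$$r+\tfrac12\Phi_q(P)\ge\|\widetilde P_q\|_*\ge\|S_q^{-1/2}XS_q^{1/2}\|_*+r-\operatorname{tr}X .$$

By (10), the average of the last nuclear norm is at least $\nu_k\operatorname{tr}X$. This is trivially true if $\operatorname{tr}X\le0$. Hence $2(\nu_k-1)\operatorname{tr}X\le\Phi(P)$, which proves (12).

For $n=2$, we have $\Phi(\widehat P_1)=\Phi(\widehat P_2)$, and (13) follows. Along a curve of projectors through $P_2$ with tangent $(E,G)$, the ratio $\Phi/L$ tends to $J/(a+b)$, by (5) and (8). Optimality therefore follows from Theorem 1. ∎

## IV. ERROR ANALYSIS

### A. Irreducibility Gap

Formula (10) is nonconvex, and it concerns only $\mu_1$. We now introduce a quantity that is obtained from an ordinary eigenvalue problem and controls all the $\mu_l$.

Every profile has a unique weighted Karcher mean, that is, a positive-definite $M$ with $\langle\log(M^{-1/2}SM^{-1/2})\rangle=0$ [11], [12]. Thus a congruence, unique up to an orthogonal factor, *normalizes* the profile so that $\langle\log S\rangle=0$.

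Let $h(\theta)=e^{-|\theta|}-1+|\theta|$. For symmetric matrices $U$ and $V$ with orthonormal eigenvectors $e_i$, $f_j$ and eigenvalues $u_i$, $v_j$, define

$$\mathcal D_{U,V}(E)=\sum_{i,j}h(u_i-v_j)\,(e_i^\dagger Ef_j)^2 .$$

For a normalized profile $S$ with $d\ge2$, consider the quadratic form

$$\mathcal Q(Y)=\langle\mathcal D_{\log S,\log S}(Y)\rangle,\qquad Y\in\mathbb R^{d\times d}. \tag{14}$$

Its kernel $\mathcal C$ consists of the matrices that commute with every $S_q$. We call its smallest positive eigenvalue $\gamma$ the *gap* of the target, and we put $\beta=\dim\mathcal C$.

Suppose that $S$ is irreducible. Then every symmetric element of $\mathcal C$ is scalar, since otherwise its eigenspaces would give smaller blocks. Applying this to $O^\dagger O$ shows that every $O\in\mathcal C$ is a multiple of an orthogonal matrix. Hence $O\mapsto Oy$ is injective on $\mathcal C$ for any vector $y\ne0$, and $\beta\le d$. Also, $\mathcal C$ is a real division algebra, so $\beta\in\{1,2,4\}$.

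Conversely, $\beta=1$ implies irreducibility. Indeed, a reducible profile can be normalized block by block, and its $\mathcal C$ then contains a nontrivial projector.

### B. Mean Square Error

**Theorem 3.** *Let $S$ be irreducible, with $d\ge2$. For every profile $N$ of dimension $k$ and every $1\le r\le dk$,*

$$\mu_1-1\ge\frac\gamma2\Big(1-\frac kd\Big), \tag{15}$$

$$\sum_{l=1}^r(\mu_l-1)\ge\frac\gamma2\Big(r-\frac{\beta k}d\Big). \tag{16}$$

*If $k<d$, then*

$$2dk<\mathcal B(S,N)\le2dk+\frac2\gamma\Big(dk+\frac{\beta k}{d-k}\Big)\le2dk\Big(1+\frac2\gamma\Big). \tag{17}$$

*If $k\ge d$, then $\mathcal B(S,N)=\infty$ for some $N$.*

The proof is in Appendix B. Inequality (16) gives the interference a budget. The total amount by which the numbers $\mu_l-1$ fall below $\gamma/2$ is at most $\gamma\beta k/(2d)$. This is why (17) does not deteriorate as $k$ approaches $d$, although (15) does. Even for $k\ge d$, at most $2\beta k/d$ of the $\mu_l$ can be smaller than $1+\gamma/4$.

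With $n$ components, the FIM decouples over pairs [1, Sec. IV-B], and the first-order error of $\widehat P_1$ is the sum of its pairwise errors. This gives the following consequence.

**Corollary 1.** *In a mixture of total dimension $m$, let one irreducible component have dimension $d$ and gap $\gamma$, and let all the others have dimension less than $d$. The CRLB on its error $L$ is at most $2d(m-d)(1+2/\gamma)/T$, whatever the profiles of the others.*

The other components need not be separable from each other.

### C. Arbitrary Waveforms

A bound on the CRLB does not by itself give an estimate that is accurate uniformly over the interference. We now obtain such estimates for $n=2$.

The target remains Gaussian, but $v(1),\dots,v(T)$ is now *any deterministic sequence* for which the matrices

$$N_q=\frac1{n_q}\sum_{t\text{ in domain }q}v(t)v^\dagger(t)$$

are nonsingular. Their sizes and condition numbers are unrestricted. Random interference independent of $s$ is covered by conditioning. The error (3) is computed with $R_q=\operatorname{bdiag}(S_q,N_q)$.

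Let $\overline C$ and $\overline\Phi$ be the contrasts computed from the sample covariances $\overline R_q$ of $x$. Let $\widehat P_2$ be a global minimizer of either one over projectors of rank $k$, and put $\widehat P_1=I-\widehat P_2$. The minimizer of $\overline C$ is the maximum likelihood (ML) estimate of [1]. Neither estimate uses $S$ or $N$.

**Theorem 4.** *Let $S$ be irreducible and $k<d$.*

*(a) There is an absolute constant $c_0$ with the following property. Let $u>0$, and suppose that $\min_qn_q\ge c_0(d+u)/\lambda_k$. For the ML estimate, suppose also that $\min_qn_q\ge4Qdk+6u$. Then, for every such waveform, with probability at least $1-(3Q+1)e^{-u}$,*

$$L\le\frac{30\,(2Qdk+3u)}{\lambda_kT}. \tag{18}$$

*(b) Fix $S$, $k$ and the weights, and let $T\to\infty$. For both estimates,*

$$TL=\Lambda+O_p(T^{-1/4})$$

*uniformly over the waveforms. Here $\Lambda$ is a quadratic form in Gaussian variables whose mean is exactly $\mathcal B(S,N)$.*

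The proof is in Appendix C.

## V. EXAMPLES

### A. Tightness of the Constants

Let $U_1,\dots,U_p$ be an orthonormal basis of the traceless symmetric $d\times d$ matrices. Take $2p$ domains of equal weight, with covariances $\exp(\pm\varepsilon U_i)$. This profile is normalized. The identity

$$\sum_iU_iYU_i=\tfrac12\big(Y^\dagger+(\operatorname{tr}Y)I\big)-Y/d$$

gives

$$\sum_i\|[U_i,Y]\|^2=(d+1)\|Y\|^2-\operatorname{tr}Y^2-(\operatorname{tr}Y)^2 .$$

Since $h(\theta)\sim\theta^2/2$, we have $\beta=1$ and $\gamma\sim\eta d$ as $\varepsilon\to0$, where $\eta=\varepsilon^2/(2p)$.

First, let the interference have covariances $\exp(\pm\varepsilon[U_i]_{11})$, where $[U_i]_{11}$ is the leading $k\times k$ block and $k<d$. Take $E=G=[I_k,0]^\dagger/\sqrt k$ in (6). Since $\sum_i\|[U_i]_{21}\|^2=k(d-k)/2$,

$$\mu_1-1\le\frac\eta k\sum_i\|[U_i]_{21}\|^2+O(\varepsilon^4)\sim\frac\gamma2\Big(1-\frac kd\Big).$$

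Hence the constant in (15) is optimal for all $k<d$.

Next, let $N_q=I$. Then $\mu_l-1\sim\eta(d+1-2/d)/2$ for every $l$, so that

$$\mathcal B\sim\frac{2dk}{\eta\,(d+1-2/d)} .$$

The middle bound in (17) exceeds this by a factor of at most $(1+1/d)^2+o(1)$. Thus its leading coefficient $2/\gamma$ cannot be improved uniformly in $d$. For this target, and in this limit, no interference of lower dimension is worse than stationary noise by more than that factor.

### B. Three Domains

Two positive-definite matrices are always jointly diagonalizable, so an irreducible multidimensional target needs $Q\ge3$ [1, Sec. V-A]. This minimal number already allows a dimension-free guarantee.

**Proposition 1.** *There is an absolute constant $c>0$ such that, for every $d\ge2$, some irreducible profile with three domains of equal weight satisfies $e^{-1}I\preceq S_q\preceq eI$, $\beta=1$ and $\gamma\ge c$.*

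The construction is in Appendix D. For these targets, the CRLB is within an absolute constant factor of $dk/T$ for every interference of dimension $k\le d-1$. It is infinite for some interference of dimension $d$.

## VI. CONCLUSION

An irreducible multidimensional component has an intrinsic guarantee of separability from all interference of lower dimension. We obtained the exact worst-case conditioning of the normalized FIM, extended it to errors of any size, and bounded the CRLB by a gap of the component alone. For two components, the ML estimate attains the CRLB uniformly over full-rank waveforms independent of the target.

The worst-case value of $\mathcal B$ has been bracketed rather than computed exactly. The finite-sample bound (18) has the factor $Q/\lambda_k$, which can be larger than the asymptotic factor in (17). Theorem 4 concerns global minimizers, and we have not addressed the cost of computing them.

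## APPENDIX A: SOME MATRIX PROPERTIES

*Property A.1:*

(a) $\|UV^\dagger\|_*\le\frac12(\|U\|^2+\|V\|^2)$, with equality if $U^\dagger U=V^\dagger V$.

(b) $\|M\|_*\ge\operatorname{tr}M$, with equality exactly when $M$ is symmetric positive semidefinite.

(c) $\|M\|_*\ge\|M_{11}\|_*+\|M_{22}\|_*$ for a square matrix with square diagonal blocks.

These facts are standard; for the factorization (a), see [13]. For (c), average $M$ with its conjugate by $\operatorname{bdiag}(I,-I)$.

*Property A.2:* There are $y_1,\dots,y_k\ge0$ such that $\Phi_q=\sum_iy_i$ and $2C_q=\sum_i\log(1+y_i)$. Hence (9) holds.

*Proof:* The squares of the nonzero singular values of $\widetilde P_q$ are the eigenvalues of

$$(M^{-1})_{22}M_{22}=(M_{22}-M_{21}M_{11}^{-1}M_{12})^{-1}M_{22}.$$

These are at least one, and their product is $e^{2C_q}$. Denote them by $1+y_i$. ∎

*Property A.3:* Let $U$ and $V$ be symmetric, and let $Y=(EE^\dagger)^{1/2}$. Then

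$$\mathcal D_{U,V}(E)\ge\tfrac12\mathcal D_{U,U}(Y).$$

*Proof:* We first prove an inequality of Araki–Yamagami type [14]. Let $E=\sum_i\sigma_iy_iz_i^\dagger$ be an SVD. Put $Y'=(E^\dagger E)^{1/2}$, $U_{ij}=y_i^\dagger Uy_j$ and $V_{ij}=z_i^\dagger Vz_j$. Using $2U_{ij}V_{ij}\le U_{ij}^2+V_{ij}^2$,

$$\begin{aligned}\|UE-EV\|^2&=\operatorname{tr}(U^2Y^2)+\operatorname{tr}(V^2Y'^2)-2\sum_{i,j}\sigma_i\sigma_jU_{ij}V_{ij}\\&\ge\tfrac12\|[U,Y]\|^2+\tfrac12\|[V,Y']\|^2\ \ge\ \tfrac12\|[U,Y]\|^2.\end{aligned} \tag{19}$$

Next, the identity $\frac1{t^2(1+t^2)}=\frac1{t^2}-\frac1{1+t^2}$ gives

$$h(\theta)=\int_{\mathbb R}\frac{1-\cos t\theta}{\pi t^2(1+t^2)}\,dt .$$

Since $2-2\cos t(u-v)=(\cos tu-\cos tv)^2+(\sin tu-\sin tv)^2$,

$$\mathcal D_{U,V}(E)=\int_{\mathbb R}\frac{\|\cos(tU)E-E\cos(tV)\|^2+\|\sin(tU)E-E\sin(tV)\|^2}{2\pi t^2(1+t^2)}\,dt .$$

Apply (19) to each of the two terms in the numerator. ∎

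## APPENDIX B: PROOF OF THEOREM 3

In a first step, we bound the $\mu_l$ by the eigenvalues of one symmetric matrix. Normalize both $S$ and $N$, and put

$$\Theta_q=I\otimes\log S_q-\log N_q\otimes I .$$

Then $H_\pm=\langle e^{\mp\Theta}\rangle$ and $\langle\Theta\rangle=0$. The scalar inequality $e^{\pm\theta}\ge1\pm\theta+h(\theta)$ gives

$$H_\pm\succeq I+W,\qquad W=\langle h(\Theta)\rangle .$$

The ordered eigenvalues of a product of two positive-definite matrices are monotone in each factor. Hence $\mu_l\ge1+\omega_l$, where $\omega_1\le\omega_2\le\cdots$ are the eigenvalues of $W$. The quadratic form of $W$ is $\langle\mathcal D_{\log S,\log N}(E)\rangle$.

In a second step, we remove $N$. Let $E_1,\dots,E_r$ be orthonormal eigenvectors for $\omega_1,\dots,\omega_r$, viewed as $d\times k$ matrices. Stack them into an $rd\times k$ matrix $\mathbf E$, and put $Y=(\mathbf E\mathbf E^\dagger)^{1/2}$. Then $\operatorname{rank}Y\le k$ and $\|Y\|^2=r$. Let $Y^0$ be obtained by projecting each $d\times d$ block $Y_{ij}$ orthogonally onto $\mathcal C$. Property A.3, with $U=I_r\otimes\log S_q$ and $V=\log N_q$, gives

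$$\sum_{l\le r}\omega_l\ge\frac12\sum_{i,j}\mathcal Q(Y_{ij})\ge\frac\gamma2\big(r-\|Y^0\|^2\big). \tag{20}$$

In a third step, we use the rank constraint. If $r=1$, then $Y^0$ is symmetric, because $\mathcal C$ is closed under transposition. It is therefore scalar, and $\|Y^0\|^2=(\operatorname{tr}Y)^2/d\le k/d$. This proves (15).

For general $r$, choose a Frobenius-orthogonal basis $O_1,\dots,O_\beta$ of $\mathcal C$ consisting of orthogonal matrices. Write $Y^0=\sum_cV_c\otimes O_c$, so that $\|Y^0\|^2=d\sum_c\|V_c\|^2$. The blocks of $Y^2$ are $E_iE_j^\dagger$, with traces $\delta_{ij}$. Hence

$$\|Y(V_c\otimes O_c)\|^2=\operatorname{tr}\big(Y^2(V_cV_c^\dagger\otimes I)\big)=\|V_c\|^2 .$$

Since $YY^0$ has rank at most $k$,

$$\|Y^0\|^2=\operatorname{tr}(YY^0)\le\sqrt k\,\|YY^0\|\le\sqrt k\sum_c\|V_c\|\le\sqrt{\beta k/d}\;\|Y^0\| .$$

Thus $\|Y^0\|^2\le\beta k/d$, and (20) proves (16).

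Finally, let $k<d$ and $x_l=\max\{0,\,1-2(\mu_l-1)/\gamma\}$. By (15), $x_l\le k/d$. By (16), applied to the indices with $x_l>0$, we have $\sum_lx_l\le\beta k/d$. Therefore,

$$\sum_l\frac2{\mu_l^2-1}\le\sum_l\frac1{\mu_l-1}\le\frac2\gamma\sum_l\Big(1+\frac{x_l}{1-k/d}\Big)\le\frac2\gamma\Big(dk+\frac{\beta k}{d-k}\Big).$$

With (7) and $\beta\le d$, this gives (17). For $k\ge d$, the profile $N_q=\operatorname{bdiag}(S_q,I_{k-d})$ has $\mu_1=1$. ∎

## APPENDIX C: PROOF OF THEOREM 4

Write $\lambda=\lambda_k$ and

$$\overline R_q=R_q^{1/2}(I+\Delta_q)R_q^{1/2},\qquad\Delta_q=\begin{bmatrix}\Delta_{q,11}&\Gamma_q\\\Gamma_q^\dagger&0\end{bmatrix}.$$

Here $I+\Delta_{q,11}$ is the sample covariance of $n_q$ standard Gaussian vectors. For every waveform, the entries of the $\Gamma_q$ are independent and $\mathcal N(0,1/n_q)$. In particular, $\xi^2=\langle\|\Gamma\|^2\rangle$ satisfies $T\xi^2\sim\chi^2_{Qdk}$.

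Let $P$ be a projector of rank $k$, and put $Z_q=\widetilde P_q-P_2$. The error of $I-P$ is $L=\langle\|Z\|^2\rangle$. Formula (8) is unchanged if another square root of the covariance is used. Taking $R_q^{1/2}(I+\Delta_q)^{1/2}$ gives

$$\overline\Phi_q(P)=\tfrac12\|(I+\Delta_q)^{-1/2}K_q(I+\Delta_q)^{-1/2}\|^2, \tag{21}$$

$$K_q=(\widetilde P_q-\widetilde P_q^\dagger)+[P_2,\Delta_q]+Z_q\Delta_q-\Delta_qZ_q^\dagger. \tag{22}$$

Note that $\|[P_2,\Delta_q]\|^2=2\|\Gamma_q\|^2$.

*Part (a).* We use two standard tail bounds.

- For an $n\times d$ standard Gaussian matrix, the largest singular value exceeds $\sqrt n+\sqrt d+\sqrt{2u}$ with probability at most $e^{-u}$. If $n\ge d$, the smallest falls below $\sqrt n-\sqrt d-\sqrt{2u}$ with probability at most $e^{-u}$ [15].
- A $\chi^2_p$ variable exceeds $2p+3u$ with probability at most $e^{-u}$ [16].

For a large enough absolute $c_0$, these imply that, with probability at least $1-(3Q+1)e^{-u}$,

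$$\max_q\|\Delta_q\|_{\rm op}\le\sqrt\lambda/4\le\tfrac14,\qquad T\xi^2\le2Qdk+3u .$$

We work on this event. The sample covariances are then positive definite. Both contrasts are coercive, by (8) and (9), so minimizers exist.

From (21) and (22), $\overline\Phi(P_2)\le\frac{16}9\xi^2\le2\xi^2$. Hence the minimizer of $\overline\Phi$ satisfies $\overline\Phi(\widehat P_2)\le2\xi^2$.

For the ML estimate, (9) gives $2\overline C(\widehat P_2)\le\overline\Phi(P_2)\le2\xi^2$. The additional assumption ensures that $2\xi^2\le\min_qw_q$, so $2\overline C_q(\widehat P_2)\le1$ in every domain. Since $e^y-1\le2y$ on $[0,1]$, (9) gives $\overline\Phi(\widehat P_2)\le4\xi^2$.

In both cases, (13), (21), (22) and the triangle inequality yield

$$\sqrt{\lambda L}\le\sqrt{\Phi(\widehat P_2)}\le\tfrac54\sqrt{\overline\Phi(\widehat P_2)}+\xi+\tfrac{\sqrt2}4\sqrt{\lambda L}\le\tfrac72\xi+\tfrac{\sqrt2}4\sqrt{\lambda L}.$$

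Thus $\lambda L\le30\xi^2$, which is (18).

*Part (b).* All the remainders below are uniform in $v$, because they involve only whitened matrices, $\lambda$, the dimensions and the weights.

Suppose that every $\|Z_q\|$ and $\|\Delta_q\|$ is at most a small number $\rho$. Let $E$ and $G^\dagger$ be the off-diagonal blocks of $P$. Idempotence gives $Z_q=P_2Z_q+Z_qP_2+Z_q^2$, so the diagonal blocks of $Z_q$ are $O(\rho^2)$. Hence $L=a(E)+b(G)+O(\rho^4)$. By (9), (21) and (22), both $\overline\Phi(P)$ and $2\overline C(P)$ equal $F(E,G)+O(\rho^3)$, where

$$F(E,G)=\big\langle\|S^{-1/2}EN^{1/2}-S^{1/2}GN^{-1/2}-\Gamma\|^2\big\rangle. \tag{23}$$

Let $(E^0,G^0)$ minimize (23). This is a linear least-squares problem with normal matrix $\mathcal H$, and $\Gamma_q$ has entry variance $1/(w_qT)$. Therefore $(E^0,G^0)$ is exactly Gaussian, with mean zero and covariance $\mathcal H^{-1}/T$. By (7),

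$$\Lambda=T\big(a(E^0)+b(G^0)\big)$$

has mean $\mathcal B(S,N)$. Theorem 1 gives $J\ge\lambda(a+b)$, so that $\Lambda\le TJ(E^0,G^0)/\lambda\le T\xi^2/\lambda$.

Define a projector of rank $k$ by

$$P^0=e^{\Omega}P_2e^{-\Omega},\qquad\Omega=\begin{bmatrix}0&E^0\\-G^{0\dagger}&0\end{bmatrix}.$$

In every domain, the whitened $\Omega$ is $O_p(T^{-1/2})$. Thus the whitened off-diagonal blocks of $P^0$ agree with those determined by $(E^0,G^0)$ up to $O_p(T^{-1})$.

By part (a), the expansions above apply to both $\widehat P_2$ and $P^0$, with $\rho=O_p(T^{-1/2})$. The contrast at $\widehat P_2$ is no larger than at $P^0$. If $\widehat E$ and $\widehat G^\dagger$ are the off-diagonal blocks of $\widehat P_2$, it follows that

$$J(\widehat E-E^0,\widehat G-G^0)=F(\widehat E,\widehat G)-F(E^0,G^0)=O_p(T^{-3/2}).$$

Using $J\ge\lambda(a+b)$ again, the distance between the two pairs in the norm $(a+b)^{1/2}$ is $O_p(T^{-3/4})$. Their norms are $O_p(T^{-1/2})$. Therefore $TL=\Lambda+O_p(T^{-1/4})$. ∎

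## APPENDIX D: PROOF OF PROPOSITION 1

Kassabov [17] proved that the symmetric groups have generating sets of absolutely bounded size whose Cayley graphs have a uniform spectral gap. The gap passes to every representation without invariant vectors. Following Harrow [18], apply this to conjugation on traceless matrices by the $u$-dimensional standard representation of the symmetric group on $u+1$ letters, which is absolutely irreducible. We obtain absolute constants $\ell$ and $c_1>0$ and, for every $u\ge1$, orthogonal $u\times u$ matrices $O_1,\dots,O_\ell$ such that, for all $Y$,

$$\sum_j\|[O_j,Y]\|\ge c_1\Big\|Y-\frac{\operatorname{tr}Y}uI\Big\|. \tag{24}$$

We encode these in two symmetric matrices. This block device is standard; it is used with quantum expanders in [19]. Let $p=\ell+2$ and $d=pu+r$, with $u\ge1$ and $0\le r<p$. Partition the coordinates into $p$ blocks of size $u$, followed by $r$ blocks of size one. Let $U_1$ equal $iI$ on the $i$th block. Let $U_2$ be symmetric, with the following nonzero blocks and their transposes:

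- $I$ in positions $(1,i)$, for $2\le i\le p$;
- $O_j$ in positions $(2,2+j)$, for $1\le j\le\ell$;
- a fixed unit vector $z$ in positions $(1,p+i)$, for $1\le i\le r$.

Both operator norms are bounded by an absolute constant.

Given $Y$, put $\delta=\|[U_1,Y]\|+\|[U_2,Y]\|$. Below, $O(\delta)$ refers to the Frobenius norm and has an absolute constant. The off-diagonal blocks of $Y$ have total norm at most $\delta$. Hence its block-diagonal part, $\operatorname{bdiag}(Y_1,\dots,Y_p,y_1,\dots,y_r)$, commutes with $U_2$ up to $O(\delta)$. The three kinds of blocks of $U_2$ give, in turn,

$$Y_i-Y_1=O(\delta),\qquad[O_j,Y_1]=O(\delta),\qquad y_iz-Y_1z=O(\delta).$$

By (24), $Y_1=yI+O(\delta)$ for some scalar $y$. It follows that $Y=yI+O(\delta)$.

For the finitely many dimensions $2\le d<p$, take $U_1=\operatorname{diag}(1,\dots,d)$ and let $U_2$ be the all-ones matrix. Only scalar matrices commute with both, so the same conclusion holds.

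Choose an absolute constant $\kappa\ge\|U_1\|_{\rm op}+\|U_2\|_{\rm op}$, and set

$$S_1=e^{U_1/\kappa},\qquad S_2=e^{U_2/\kappa},\qquad S_3=e^{-(U_1+U_2)/\kappa}.$$

This profile is normalized, and its eigenvalues lie in $[e^{-1},e]$. Since $h(\theta)\ge e^{-2}\theta^2/2$ for $|\theta|\le2$, the form $\mathcal Q(Y)$ is at least an absolute constant times $\delta^2$. Hence $\mathcal Q(Y)\ge c\|Y\|^2$ for traceless $Y$. Thus $\beta=1$, the profile is irreducible, and $\gamma\ge c$. ∎

## REFERENCES

[1] D. Lahat, J.-F. Cardoso, and H. Messer, "Second-order multidimensional ICA: Performance analysis," *IEEE Trans. Signal Process.*, vol. 60, no. 9, pp. 4598–4610, 2012.

[2] J.-F. Cardoso, "Multidimensional independent component analysis," in *Proc. ICASSP*, 1998, pp. 1941–1944.

[3] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, vol. 49, no. 9, pp. 1837–1848, 2001.

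[4] D. Lahat, J.-F. Cardoso, and H. Messer, "Identifiability of second-order multidimensional ICA," in *Proc. EUSIPCO*, 2012.

[5] H. W. Gutch, T. Maehara, and F. J. Theis, "Second order subspace analysis and simple decompositions," in *Proc. LVA/ICA*, 2010, pp. 370–377.

[6] D. Lahat, C. Jutten, and H. Shapiro, "Schur's lemma for coupled reducibility and coupled normality," arXiv:1811.08467.

[7] Y. Cai and C. Liu, "An algebraic approach to nonorthogonal general joint block diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 38, no. 1, pp. 50–71, 2017.

[8] Y. Cai and R.-C. Li, "Perturbation analysis for matrix joint block diagonalization," arXiv:1703.00591.

[9] Y. Cai and P. Li, "Identification of matrix joint block diagonalization," arXiv:2011.01111.

[10] G. Pisier, "Quantum expanders and geometry of operator spaces," arXiv:1209.2059.

[11] H. Karcher, "Riemannian center of mass and mollifier smoothing," *Comm. Pure Appl. Math.*, vol. 30, pp. 509–541, 1977.

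[12] Y. Lim and M. Pálfia, "Matrix power means and the Karcher mean," *J. Funct. Anal.*, vol. 262, pp. 1498–1514, 2012.

[13] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, vol. 52, pp. 471–501, 2010.

[14] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Comm. Math. Phys.*, vol. 81, pp. 89–96, 1981.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001, pp. 317–366.

[16] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, pp. 1302–1338, 2000.

[17] M. Kassabov, "Symmetric groups and expander graphs," *Invent. Math.*, vol. 170, pp. 327–354, 2007.

[18] A. W. Harrow, "Quantum expanders from any classical Cayley graph expander," *Quantum Inf. Comput.*, vol. 8, pp. 715–721, 2008.

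[19] W. Song and X.-L. Zong, "Quantum incompressibility with a binary classical reference," arXiv:2612.03046.
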